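# One Label Map for Every Context: The Minimax Flip Rate of Unbiased Multi-Bit LLM Watermarking via Hamming Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

The UniCoMark watermark gives each token a fixed $k$-bit label and uses optimal transport to match the sampled label to a uniform target. Its recovery bound depends on the resulting bit-flip rate. Since the labels are chosen once, they must serve every next-token distribution that later arises. We ask what flip rate a single label map can guarantee. We determine the answer for every vocabulary size $N$, label length $k$, and list of token probabilities, up to $O(k^{-1/2})$ with an absolute constant. It is an explicit average over token ranks, and one random map attains it for all distributions simultaneously. In particular, consider $M$ equally likely tokens with $1\ll\ln M\ll k$. The best fixed map retains asymptotically a fraction $4\delta(1-\delta)$ of the evidence of a map tailored to those tokens, where $\delta$ is the Gilbert–Varshamov distance at rate $(\log_2N)/k$. The label length needed in this regime is therefore set by the vocabulary size. The theorem also gives the optimal error of seedless randomness extraction in Hamming–Wasserstein distance. An exactly unbiased sampler achieves these rates in polynomial time.

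## 1 Introduction

Multi-bit watermarks let the provider of a large language model (LLM) place an identifier in generated text. UniCoMark (Anonymous, 2026) does this while preserving the next-token distribution. A map $\phi$ assigns a $k$-bit label to each token. At each position, the key and message determine a uniform $k$-bit target, and an optimal-transport (OT) sampler minimizes the expected fraction $p$ of label bits that differ from the target. The recovery bound of that work is governed by $k(1-2p)^2$, which we call the *evidence* per token.

The map $\phi$ is the same at every position. UniCoMark instantiates it by a hash and sets $k=4$, reasoning that next-token entropy is too low for long labels to help much. However, with $2^{17}$ tokens and $k=4$, some $2^{13}$ tokens share a label. A uniform distribution on them has 13 bits of entropy and yields no evidence. This raises a question: **how small a flip rate can one label map guarantee, whichever tokens the model happens to favor?**

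This is an unusual coding problem, because *every* subset of the labels must be a good quantizer for a random target. Our main observation is that each subset of a random code lies in a dense region of the cube from which no slightly smaller subset quantizes much better. The problem thereby becomes an isoperimetric one, in which Hamming balls are extremal up to the error term.

**Table 1: Comparison with prior work.**

| Work | Token map | Sources | Result |
|---|---|---|---|
| Tsur et al. (2025a) | Randomized | Given min-entropy | Minimax rate of an equality test |
| Tsur et al. (2025b) | Fixed binary scores | Worst case has two tokens | Minimax score gap |
| Harper (1966) | Identity, $N=2^k$ | Sets of given size | Extremal Hamming neighborhoods |
| UniCoMark | Fixed hash | Given flip rate | Recovery bound |
| This paper | Best fixed map, all $N,k$ | Every probability profile | Minimax flip rate |

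**Contributions.**

1. We determine the minimax flip rate up to $O(k^{-1/2})$ and show that one map attains it for all distributions (Theorem 1).
2. We derive the asymptotic trade-off among vocabulary size, label length, and entropy (Corollaries 1 and 2). For bounded supports, we determine the limiting evidence within a factor of two (Proposition 2).
3. We show that long labels admit polynomial-time, exactly unbiased sampling (Proposition 1).

## 2 Background

**Labels and flip rate.** Let $\mathcal V$ be a vocabulary of $N$ tokens. We write bits as signs, so $\phi:\mathcal V\to\{\pm1\}^k$. Throughout, $Y$ is uniform on $\{\pm1\}^k$. An unbiased sampler for a distribution $P$ is a coupling of $T\sim P$ with $Y$. Since $\langle x,y\rangle=k-2d_H(x,y)$, the flip rate $p$ of the OT sampler satisfies

$$1-2p=\beta(P,\phi):=\frac1k\max_{\text{couplings}}\mathbb E\langle\phi(T),Y\rangle .$$

Linear programming duality gives

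$$k\beta(P,\phi)=\min_{f\in\mathbb R^{\mathcal V}}\Big\{\sum_tP(t)f_t+\mathbb E\max_t\big(\langle\phi(t),Y\rangle-f_t\big)\Big\}.\tag{1}$$

**Worst-case contexts.** The *profile* of $P$ is its sorted list of probabilities $q_1\ge\dots\ge q_N$. We study

$$\beta^\star(q)=\max_\phi\ \min_{P\text{ with profile }q}\beta(P,\phi).$$

Here $P$ may depend on $\phi$. This covers, for example, prompts written by someone who has learned the labels.

**Standard inequalities.** We use three facts (Boucheron et al., 2013).

- **(F1)** If changing one coordinate changes $F(y)$ by at most 2, then $\mathbb Ee^{s(F(Y)-\mathbb EF(Y))}\le e^{ks^2/2}$ for all $s$, and $\operatorname{Var}F(Y)\le k$.
- **(F2)** If $n$ random variables each satisfy $\mathbb Ee^{s\xi}\le e^{vs^2/2}$ for all $s$, their expected maximum is at most $\sqrt{2v\ln n}$.
- **(F3)** For $u\in[0,1]$, a sum of $n$ independent fair signs is at least $nu$ with probability at most $e^{-nJ(u)}$, where

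$$J(u)=\tfrac{1+u}2\ln(1+u)+\tfrac{1-u}2\ln(1-u)=\sum_{r\ge1}\frac{u^{2r}}{2r(2r-1)}.$$

## 3 Fixed Label Maps

### 3.1 Overview

Two effects limit a distribution supported on $j$ tokens.

**(1) Clustering.** Under any map, a Hamming ball occupying a fraction $j/N$ of the cube can be centered so that it contains the labels of $j$ tokens. These labels lean toward the center, which leaves the sampler less freedom.

**(2) Information.** A choice among $j$ tokens carries at most $\ln j$ nats about the target.

Theorem 1 shows that the combination of these two effects accounts for the whole loss.

### 3.2 The Rank Formula

For $a\ge0$, define $\mu(a)\in[0,1]$ by $J(\mu(a))=\min(a,\ln2)$. Points in a ball of density $e^{-ka}$ have correlation about $\mu(a)$ with its center.

Next consider two signs with joint law $(1+ux+cxy)/4$, where $0\le c\le1-|u|$. The first has mean $u$, the second is fair, and their product has mean $c$. Their mutual information, computed in the two possible orders, is

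$$I(u,c)=\frac{J(u+c)+J(u-c)}2-J(u)=\frac{1+u}2J\Big(\frac c{1+u}\Big)+\frac{1-u}2J\Big(\frac c{1-u}\Big),\tag{2}$$

with $I(\pm1,0)=0$. Define

$$\psi(u,h)=\max\{c\in[0,1-|u|]:I(u,c)\le h\},\qquad\Gamma(a,h)=\psi(\mu(a),h).$$

The value assigned to rank $j$ is

$$\gamma_j=\Gamma\Big(\frac{\ln(N/j)}k,\ \frac{\ln j}k\Big).\tag{3}$$

### 3.3 Unbiased Sampling with Long Labels

A $2^k\times2^k$ transport problem is infeasible for long labels. We instead hide the true target among independent dummy targets and transport $P$ to this short list (Algorithm 1, Appendix A). The device is borrowed from replica–surrogate matching in mechanism design (Hartline et al., 2011).

**Proposition 1 (Efficient sampling).** *Let $P$ have support size $M$, let $\eta>0$, and set $n=\lceil2M\ln(2k+1)/\eta^2\rceil$. For any $\phi$, Algorithm 1 solves one $n\times M$ transport problem. Its output has law exactly $P$ and satisfies $\frac1k\mathbb E\langle\phi(T),Y\rangle\ge\beta(P,\phi)-\eta/\sqrt k$.*

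## 4 Flip Rate Analysis

We state the minimax theorem, derive its consequences for label length, and then treat bounded supports. Proofs are in Appendices B–E.

### 4.1 Minimax Bound

**Theorem 1 (Minimax flip rate).** *Let $N,k\ge1$.*

*(a) Choose the $N$ labels independently and uniformly. With probability at least $1-10^{-47}$, every distribution $P$, with profile denoted by $q$, satisfies*

$$\beta(P,\phi)\ge\sum_jq_j\gamma_j-\frac{22}{\sqrt k}.$$

*(b) For every map $\phi$ and every profile $q$, some $P$ with profile $q$ satisfies*

$$\beta(P,\phi)\le\sum_jq_j\gamma_j+\frac{14}{\sqrt k}.$$

*Hence the minimax flip rate is $\frac12\big(1-\sum_jq_j\gamma_j\big)+O(k^{-1/2})$.*

Part (a) holds for all $P$ at once. It therefore bounds the flip rate at every position of every text, without any stochastic model of how the next-token distributions arise.

### 4.2 Label Length from Theorem 1

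For $1\le M\le N$, let $\beta_M=\max_\phi\min_P\beta(P,\phi)$, where the minimum is over distributions with $\max_tP(t)\le1/M$.

**Corollary 1 (Min-entropy sources).** *For all $N,k,M$, we have $|\beta_M-\gamma_M|\le25/\sqrt k$.*

This is also a statement about randomness extraction. A deterministic map cannot bring every weak source close to uniform in total variation. In normalized Hamming–Wasserstein distance, the best achievable error is $(1-\gamma_M)/2+O(k^{-1/2})$.

For outputs no longer than the input, meaning $2^k\le N$, the information constraint in (3) is automatically satisfied. The formula then reduces to the classical isoperimetric value $1-\mu(\ln(N/M)/k)$. The new range is $2^k>N$.

**Corollary 2 (Cost of fixing the map).** *Let $k\to\infty$ with $(\log_2N)/k\to R\in[0,1]$. Define $\delta\in[0,\frac12]$ by $H_2(\delta)=1-R$, where $H_2$ is binary entropy in bits. If $M\to\infty$ and $\ln M=o(k)$, then*

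$$\frac{k\beta_M^2}{2\ln M}\longrightarrow4\delta(1-\delta).$$

By (F2), no map yields evidence above $2\ln M$ on $M$ tokens. A map designed for those tokens attains this value asymptotically, by the case $N=M$. For a fixed map to retain a fraction $1-\varepsilon$ of it, the necessary and sufficient label length is

$$k\sim\frac{\ln N}{J(\sqrt\varepsilon)},$$

which is about $2\ln N/\varepsilon$ for small $\varepsilon$. This length does not depend on $M$.

### 4.3 Bounded Supports

When the support stays bounded, both terms in Theorem 1 are $O(k^{-1/2})$. This regime includes nearly deterministic tokens, so we give a separate multiplicative bound. For a profile $q$ with $M$ nonzero entries, let $g(q)$ be the maximum of $\mathbb EG_T$ over couplings of $T\sim q$ with a standard Gaussian vector $G\in\mathbb R^M$.

**Proposition 2 (Fixed profiles).** *Fix $q$, let $k\to\infty$ with $(\log_2N)/k\to R\in(0,1)$, and define $\delta$ as above. Then*

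$$2\delta\,g(q)^2\le\liminf k\beta^\star(q)^2\le\limsup k\beta^\star(q)^2\le4\delta(1-\delta)\,g(q)^2.$$

The two sides correspond to the Gilbert–Varshamov and Elias–Bassalygo bounds. Corollary 2 says that the Elias–Bassalygo factor becomes exact as the min-entropy grows.

**Remark.** For two equally likely tokens whose labels are at distance $d$, the optimal sampler picks the nearer label and breaks ties fairly. Thus $k\beta=\mathbb E|S_d|$, where $S_d$ is a sum of $d$ fair signs. Determining the $k^{-1/2}$ term of $\beta^\star(\frac12,\frac12)$ is therefore equivalent to determining the asymptotic rate–distance trade-off of binary codes. The order of the error in Theorem 1 also cannot be reduced: for $N=2$, we have $\sqrt k\beta^\star\to\sqrt{2/\pi}$, whereas $\sqrt k\sum_jq_j\gamma_j\to\sqrt{(\ln2)/2}$.

## 5 Numerical Illustration

**Retained evidence.** Table 2 evaluates the limiting factors at rates corresponding to $N=2^{17}$.

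**Table 2: Limiting evidence factors at $R=17/k$.**

| Label length $k$ | 17 | 32 | 64 | 128 | 256 |
|---|---|---|---|---|---|
| Growing entropy, $4\delta(1-\delta)$ | 0 | 0.360 | 0.655 | 0.822 | 0.909 |
| Fixed-profile lower bound, $2\delta$ | 0 | 0.200 | 0.413 | 0.578 | 0.699 |

**Extraction.** Take $n$-bit sources of min-entropy $n/2$, with $n\to\infty$. The optimal flip rate is about 0.39 with $n$ output bits and 0.29 with $2n$ output bits. A $2n$-bit map tailored to a known flat source achieves about 0.21.

**Limitations.** These numbers evaluate asymptotic formulas, and no LLM experiments were run. The constants in Theorem 1 are too large to give numerical guarantees at current vocabulary sizes. Our results concern the worst context and are consistent with the good average performance reported for $k=4$. Converting a flip rate into message accuracy through UniCoMark's bound still requires its routing and independence assumptions.

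## 6 Related Work

**Minimax watermarking.** The closest formulation is that of Tsur et al. (2025b), who optimize a fixed score table against the worst distribution. They solve the binary-score problem in a low-entropy regime where two-token distributions are extremal, and relate it to minimum distance. Theorem 1 treats Hamming scores and arbitrary profiles, for which all subsets of labels matter. Tsur et al. (2025a) obtain minimax detection rates using randomized vocabulary partitions.

**Multi-bit watermarking.** ArcMark (Gilani et al., 2026) permutes the tokens anew at each position, and Gloaguen et al. (2026) draw new token bits at each position. Such refreshing prevents the context from being chosen against the labels. Corollary 2 quantifies what a fixed map gives up.

**Isoperimetry and transport.** The case $2^k\le N$ rests on classical cube isoperimetry (Harper, 1966). Greenberg et al. (2018) prove its counterpart for effective dimension. Bai et al. (2020) use couplings with bounded information density to study intersections with random caps on the Euclidean sphere. Barnes et al. (2017) prove a related rearrangement inequality on the Hamming sphere. Our Lemma 4 follows the plan of Bai et al. on the cube, using a sequential coupling in the style of Marton (1986) and Shannon's random-codebook argument. Lemma 2 is analogous to Mrs. Gerber's lemma (Wyner & Ziv, 1973).

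**Combinatorial tools.** Lemma 5 adapts the container idea of Kleitman & Winston (1982) to quantization error. The converse extends the Elias–Bassalygo averaging argument (see MacWilliams & Sloane, 1977) from one center to a path of centers, which handles all ranks together.

## 7 Conclusion

We determined the flip rate that a fixed label map can guarantee, up to a term whose exact value would settle the rate–distance problem for binary codes. A random hash is optimal to this precision for every distribution. Retaining most of the available evidence in every context requires labels several times longer than $\log_2N$, and such labels still allow efficient unbiased sampling.

## A Sampling Algorithm

**Algorithm 1: Sampling with dummy targets**

**Input:** distribution $P$, map $\phi$, target $Y$, list size $n$.

1. Draw $K$ uniformly from $\{1,\dots,n\}$. Set $Y^{(K)}=Y$, and draw the other $Y^{(l)}$ independently and uniformly.
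2. Find a coupling $\pi$ of the uniform law on $\{1,\dots,n\}$ with $P$ that maximizes $\sum_{l,t}\pi(l,t)\langle\phi(t),Y^{(l)}\rangle$. Break ties without using $K$.
3. Return $T\sim n\pi(K,\cdot)$.

*Proof of Proposition 1.* The list is i.i.d. and independent of $K$. Given the list, $(K,T)$ therefore has law $\pi$. Hence $T\sim P$, and $\mathbb E\langle\phi(T),Y\rangle$ is the expected optimum in step 2. By duality, this optimum is the minimum over $f\in\mathbb R^{\operatorname{supp}P}$ of

$$\Phi(f)=\sum_tP(t)f_t+\frac1n\sum_l\max_t\big(\langle\phi(t),Y^{(l)}\rangle-f_t\big).$$

The costs are integers and the transport constraints are totally unimodular, so some minimizer is integral. Shift it so that $\min_tf_t=0$. Lowering any entry above $2k$ to $2k$ changes none of the maxima. It thus suffices to minimize over $\{0,\dots,2k\}^M$.

For each such $f$, (1) gives $\mathbb E\Phi(f)\ge k\beta(P,\phi)$. By (F1) and (F2), with $v=k/n$,

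$$\mathbb E\min_f\Phi(f)\ge k\beta(P,\phi)-\sqrt{2kM\ln(2k+1)/n}\ge k\beta(P,\phi)-\eta\sqrt k.\qquad\square$$

## B The One-Coordinate Problem

**Lemma 1 (Regularity).** *Let $0\le u\le u'\le1$, $0\le h'\le h$, and $0\le a\le a'$.*

*(a) We have $\psi(u,h)\le\sqrt{2h(1-u^2)}$. Moreover, $\psi(u,h)^2/(2h)\to1-u_0^2$ as $u\to u_0$ and $h\downarrow0$.*

*(b) The function $\psi$ is jointly concave, and*
$$0\le\psi(u,h)-\psi(u',h)\le\min\{u'-u,\ 2\sqrt{h(u'-u)}\}.$$

*(c) If $0\le c\le c'\le1-u$, then $\sqrt{2I(u,c')}-\sqrt{2I(u,c)}\ge c'-c$.*

*(d) We have*

$$0\le\Gamma(a,h)-\Gamma(a',h')\le(\sqrt{2a'}-\sqrt{2a})+(\sqrt{2h}-\sqrt{2h'}),\tag{4}$$

$$\Gamma(a,h)-\Gamma(a',h)\le2\sqrt h\,\big(2(a'-a)\big)^{1/4}.\tag{5}$$

*Proof.* For $u<1$, the second form in (2) is a power series in $c^2$ with nonnegative coefficients and first term $c^2/(2(1-u^2))$. The remainder is $O(c^4)$, uniformly for $u$ bounded away from 1. This gives (a), with the case $u_0=1$ following from the upper bound. It also shows that $\sqrt{2I(u,c)}/c$ is nondecreasing and at least 1, which gives (c).

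The same form is a sum of perspectives of the convex function $J$. Thus $I$ is jointly convex and $\psi$ is jointly concave. Since $\psi$ is even in $u$, it is nonincreasing on $[0,1]$. Since $\psi(1,h)=0$, concavity gives, for $u<1$,

$$\psi(u,h)-\psi(u',h)\le\frac{u'-u}{1-u}\,\psi(u,h).$$

Substituting $\psi(u,h)\le1-u$ or $\psi(u,h)\le2\sqrt{h(1-u)}$ proves (b).

Either $\psi(u,h')=1-u$ or $I(u,\psi(u,h'))=h'$. In both cases, using (c) in the second, $\psi(u,h)-\psi(u,h')\le\sqrt{2h}-\sqrt{2h'}$. Because $\mu(a)=\psi(0,a)$, we also get

$$\mu(a')-\mu(a)\le\sqrt{2a'}-\sqrt{2a}\le\sqrt{2(a'-a)}.$$

Combining these bounds with (b) proves (d). $\square$

**Lemma 2 (Convexity).** *For each $\lambda\ge0$, the function*

$$G_\lambda(a)=\max_{0\le c\le1-\mu(a)}\{c-\lambda I(\mu(a),c)\}$$

*is convex on $[0,\infty)$.*

*Proof.* For $\lambda=0$, the function is $1-\psi(0,a)$, which is convex. Let $\lambda>0$, $\theta=1/\lambda$, $0<a<\ln2$, and $u=\mu(a)$. Recall that $J'=\operatorname{artanh}$.

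The objective is strictly concave in $c$. Its derivative is 1 at $c=0$ and tends to $-\infty$ as $c\uparrow1-u$. The maximizer is therefore interior and satisfies $\operatorname{artanh}(u+c)-\operatorname{artanh}(u-c)=2\theta$. Write $u\pm c=\tanh(s\pm\theta)$ and $b=\cosh2\theta$. Then $s>0$ and

$$u=\frac{\sinh2s}{\cosh2s+b},\qquad v(s):=\operatorname{artanh}u=\frac12\ln\frac{e^{2s}+b}{e^{-2s}+b}.$$

Differentiating,

$$v'(s)=1-\frac{b^2-1}{1+b^2+2b\cosh2s}.$$

This lies in $(0,1)$ and increases with $s$. Since $v(0)=0$, the ratio $s/v(s)$ exceeds 1 and decreases with $s$.

At the maximizer, $\partial_uI=s-v$. Also $da/du=v$. The envelope theorem gives

$$G_\lambda'(a)=-\lambda\big(s/v(s)-1\big),$$

which is negative and increasing in $a$. Finally, $G_\lambda$ is continuous and vanishes for $a\ge\ln2$, so it is convex on the whole half-line. $\square$

The next lemma shows that an information budget can be spent well without knowing the future biases.

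**Lemma 3 (Online allocation).** *Fix $k\ge1$ and $a,h\ge0$. There is a rule that maps $u_1,\dots,u_k\in[-1,1]$ to numbers $c_i\in[0,1-|u_i|]$, with $c_i$ depending only on $u_1,\dots,u_i$, such that*

1. *$\sum_iI(u_i,c_i)\le kh$ always;*
2. *$\sum_ic_i\ge k\Gamma(a,h)$ whenever $\sum_iJ(u_i)\le ka$.*

*Proof.* We use induction on $k$. For $k=1$, take $c_1=\psi(u_1,h)$. Let $k>1$. If $h=0$ or $J(u_1)>ka$, output zeros throughout.

Otherwise put $a'=(ka-J(u_1))/(k-1)$. Maximize $c+(k-1)c'$ over $c\in[0,1-|u_1|]$ and $c'\in[0,1-\mu(a')]$, subject to

$$I(u_1,c)+(k-1)I(\mu(a'),c')\le kh.$$

This is a convex program, and the constraint is strict at $(0,0)$. By strong duality, for some $\lambda\ge0$ its value is

$$\lambda kh+G_\lambda(J(u_1))+(k-1)G_\lambda(a')\ \ge\ k\big(\lambda h+G_\lambda(a)\big)\ \ge\ k\Gamma(a,h).$$

The first inequality is Lemma 2. The second follows by taking $c=\Gamma(a,h)$ in the definition of $G_\lambda(a)$.

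Output the optimal $c$ as $c_1$. On the remaining coordinates, use the inductive rule with parameters $a'$ and $h'=I(\mu(a'),c')$. Since $\Gamma(a',h')\ge c'$, both claims follow. $\square$

## C Quantizers Inside Dense Sets

For nonempty $\mathcal B\subseteq\{\pm1\}^k$, define its *width* by $w(\mathcal B)=\mathbb E\max_{x\in\mathcal B}\langle x,Y\rangle$. By (F2),

$$0\le w(\mathcal B)\le\sqrt{2k\ln|\mathcal B|}.\tag{6}$$

**Lemma 4 (Dense sets contain good quantizers).** *Let $\mathcal A\subseteq\{\pm1\}^k$ satisfy $|\mathcal A|\ge2^ke^{-ka}$, and let $m\ge1$ be an integer. Some $\mathcal B\subseteq\mathcal A$ with $1\le|\mathcal B|\le m$ satisfies*

$$w(\mathcal B)\ge k\Gamma\big(a,(\ln m)/k\big)-10\sqrt k.$$

*Proof.* Put $h=(\ln m)/k$, and define $a_+,h_-$ by

$$ka_+=(\sqrt{ka}+\sqrt2)^2,\qquad kh_-=\big(\max\{\sqrt{\ln m}-\sqrt3,\,0\}\big)^2.$$

By (4), $k\Gamma(a_+,h_-)\ge k\Gamma(a,h)-(2+\sqrt6)\sqrt k$.

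**The coupling.** Let $X$ be uniform on $\mathcal A$, and let $u_i=\mathbb E[X_i\mid X_{<i}]$. Obtain $c_i$ from Lemma 3 with parameters $(a_+,h_-)$. Given $X$, draw independent signs $Y_i$ with means

$$\rho_i=\frac{c_iX_i}{1+u_iX_i}\in[-1,1].$$

The law of $Y_{<i}$ given $X$ depends only on $X_{<i}$. Hence, given $(X_{<i},Y_{<i})$, the pair $(X_i,Y_i)$ has law $(1+u_ix+c_ixy)/4$. In particular, $Y$ is uniform.

**Three martingales.** If a sign $\xi$ has mean $\rho$, then $\ln(1+\rho\xi)$ has mean $J(\rho)$ and variance

$$(1-\rho^2)\operatorname{artanh}^2\rho\le\rho^2\le2J(\rho).$$

The first inequality is $|t|\le|\sinh t|$, and the variance is zero when $|\rho|=1$. Since $J\le1$, the second moment is at most $3J(\rho)$. By Chebyshev's inequality, each of the following conclusions holds with probability at least $3/4$.

1. The chain rule gives $\sum_i\ln(1+u_iX_i)=D:=\ln(2^k/|\mathcal A|)\le ka$. Thus $D-\sum_iJ(u_i)$ is a sum of martingale differences, with variance at most $2\mathbb E\sum_iJ(u_i)=2D$. We conclude that $\sum_iJ(u_i)\le D+2\sqrt{2D}\le ka_+$.

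2. The information density of $(X,Y)$ is $\iota(X,Y)=\sum_i\ln(1+\rho_iY_i)$. By (2), the conditional mean of $J(\rho_i)$ given the past is $I(u_i,c_i)$. Thus $\iota-\sum_iI(u_i,c_i)$ is a sum of martingale differences, with variance at most $3kh_-$. We conclude that $\iota\le kh_-+2\sqrt{3kh_-}\le\ln m$.

3. The martingale sum $\sum_i(X_iY_i-c_i)$ has variance at most $k$. We conclude that $\langle X,Y\rangle\ge\sum_ic_i-2\sqrt k$.

Let $\tau=k\Gamma(a,h)-7\sqrt k$. Call a pair $(x,y)$ of positive probability *good* if $\iota(x,y)\le\ln m$ and $\langle x,y\rangle\ge\tau$. The three conclusions and Lemma 3 show that $(X,Y)$ is good with probability at least $1/4$.

**The codebook.** Let $r(y)=\Pr((X,Y)\text{ is good}\mid Y=y)$. Every good pair satisfies $\Pr(X=x)\ge\Pr(X=x\mid Y=y)/m$. Among $m$ independent copies of $X$, at least one therefore forms a good pair with $y$ with probability at least $1-e^{-r(y)}\ge r(y)/2$.

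Averaging over $y$ yields a set $\mathcal B$ with $\Pr(\max_{x\in\mathcal B}\langle x,Y\rangle\ge\tau)\ge1/8$. This maximum has variance at most $k$ by (F1). Chebyshev's inequality gives $w(\mathcal B)\ge\tau-\sqrt{8k}$. $\square$

## D Minimax Theorem

### D.1 Every Subset of a Random Code

For a nonempty set $S$ of tokens, write $w(S)=w(\phi(S))$.

**Lemma 5 (Width of all subsets).** *With probability at least $1-10^{-47}$, a uniformly random $\phi$ satisfies $w(S)\ge k\gamma_{|S|}-22\sqrt k$ for every nonempty $S\subseteq\mathcal V$.*

*Proof.* Fix a size $j$, and put $a=\ln(N/j)/k$ and $h=(\ln j)/k$. If $j<100$, then $k\gamma_j\le\sqrt{2k\ln100}$. If $a\ge\ln2$, then $\gamma_j=0$. In both cases the claim follows from $w\ge0$. Otherwise set

$$\epsilon=\frac1{\ln^2j},\qquad m=\Big\lfloor\frac j{\ln^3j}\Big\rfloor\ge1,\qquad a'=\frac{a+3/k}{1-\epsilon}\le a+2\epsilon+\frac6k.$$

**Containers.** For a nonempty token set $F$, define

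$$\mathcal A(F)=\big\{x\in\{\pm1\}^k:w(\phi(F)\cup\{x\})-w(F)\le\sqrt k/m\big\}.$$

For each target, the increase in the maximum caused by adding several points is at most the sum of their individual increases. Hence

$$w(\mathcal B)\le w(F)+\sqrt k\quad\text{for all }\mathcal B\subseteq\mathcal A(F)\text{ with }1\le|\mathcal B|\le m.\tag{7}$$

Given $S$ of size $j$, start $F$ with any one token of $S$. While some token of $S$ has its label outside $\mathcal A(F)$, add that token to $F$. Each step raises the width by more than $\sqrt k/m$. By (6), the process ends with $\phi(S)\subseteq\mathcal A(F)$ and

$$|F|\le1+m\sqrt{2\ln j}\le\epsilon j.$$

The last inequality holds because $(j/\ln^2j)(1-\sqrt{2/\ln j})$ is increasing for $j\ge100$ and exceeds 1 at $j=100$.

**Containers are dense.** There are at most $(2eN/j)^j$ pairs $F\subseteq S$ with $|S|=j$. Fix one with $1\le|F|\le\epsilon j$, and condition on the labels of $F$. This determines $\mathcal A(F)$. If its density is below $e^{-ka'}$, the probability that it contains all labels of $S\setminus F$ is at most

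$$e^{-ka'(1-\epsilon)j}=\Big(\frac j{e^3N}\Big)^j.$$

A union bound over the pairs gives $(2/e^2)^j\le3^{-j}$, and $\sum_{j\ge100}3^{-j}<10^{-47}$. Outside this exceptional event, every container produced above has density at least $e^{-ka'}$.

**Comparing widths.** Lemma 4 and (7) now give

$$w(S)\ge w(F)\ge k\Gamma\big(a',(\ln m)/k\big)-11\sqrt k.$$

We compare the right side with $k\gamma_j=k\Gamma(a,h)$. By (5), increasing $a$ by $2\epsilon$ costs at most $\sqrt{8k}$. By (4), a further increase of $6/k$ costs at most $\sqrt{12k}$. Again by (4), replacing $\ln j$ by $\ln m$ costs at most

$$\sqrt{2k}\,\frac{\ln(j/m)}{\sqrt{\ln j}}\le\sqrt{2k}\,\frac{\ln2+3\ln\ln j}{\sqrt{\ln j}}\le4\sqrt k,$$

where we used $(\ln x)/\sqrt x\le2/e$. The three costs total less than $11\sqrt k$. $\square$

### D.2 Ranking Tokens Along a Random Path

Fix any map $\phi$. Choose a uniform token $T_0$ and independent $W_1,\dots,W_k$, uniform on $(-1,1)$. For $u\in[-1,1]$, let $Z^u_i=\phi(T_0)_i$ if $W_i\le u$, and $Z_i^u=-\phi(T_0)_i$ otherwise. These points form a path from $-\phi(T_0)$ to $\phi(T_0)$.

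Give token $t$ the score $\frac1k\max_u\langle\phi(t),Z^u\rangle\in[0,1]$. List the tokens as $t_1,\dots,t_N$, with scores $\sigma_1\ge\dots\ge\sigma_N$. Put $\mu_j=\mu(\ln(N/j)/k)$.

**Lemma 6 (Clustering at every rank).** *For every $j$, we have $\mathbb E(\mu_j-\sigma_j)_+\le8/\sqrt k$.*

*Proof.* It suffices to show that, for $r>0$,

$$\Pr(\sigma_j<\mu_j-2r/\sqrt k)\le3e^{-r^2/2},\tag{8}$$

since integration then gives $6\sqrt{\pi/2}/\sqrt k<8/\sqrt k$. We may assume $\mu_j>2r/\sqrt k$. Let $u=\mu_j-r/\sqrt k$ and $\mathcal I=[\mu_j-2r/\sqrt k,\mu_j]$. By Hoeffding's inequality, $\langle\phi(T_0),Z^u\rangle/k$ lies outside $\mathcal I$ with probability at most $2e^{-r^2/2}$.

Call a pair $(t,z)$ *sparse* if $\omega:=\langle\phi(t),z\rangle/k\in\mathcal I$ and fewer than $j$ tokens have this property for $z$. There are at most $j2^k$ sparse pairs. Each satisfies

$$\Pr(T_0=t,Z^u=z)=\frac{e^{k[J(u)+J'(u)(\omega-u)]}}{N2^k}\le\frac{e^{kJ(\mu_j)-r^2/2}}{N2^k}\le\frac{e^{-r^2/2}}{j2^k}.$$

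Here we used $\omega\le\mu_j$, $J''\ge1$, and $kJ(\mu_j)\le\ln(N/j)$. Thus $(T_0,Z^u)$ is sparse with probability at most $e^{-r^2/2}$. On the event in (8), either this pair is sparse or its normalized inner product lies outside $\mathcal I$. $\square$

**Lemma 7 (Tail bound near a center).** *Let $x,z\in\{\pm1\}^k$ satisfy $\langle x,z\rangle=ku\ge0$. For $h\ge0$ and $r>0$,*

$$\Pr\big(\langle x,Y\rangle-|\langle z,Y\rangle|>k\psi(u,h)+r\sqrt k\big)\le e^{-(\sqrt{2kh}+r)^2/2}.$$

*Proof.* Let $S_+$ and $S_-$ be the sums of $x_iY_i$ over the coordinates where $x$ and $z$ agree and disagree, respectively. They are independent, with $k(1\pm u)/2$ terms, and

$$\langle x,Y\rangle-|\langle z,Y\rangle|=2\min(S_+,S_-).$$

Put $c=\psi(u,h)$ and $c'=c+r/\sqrt k$. If $c'\ge1-u$, the event is impossible. Otherwise $I(u,c)=h$, and (F3) together with (2) bounds the probability by $e^{-kI(u,c')}$. Lemma 1(c) completes the proof. $\square$

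### D.3 Proof of Theorem 1

**Part (a).** Let $\phi$ satisfy Lemma 5, and consider any $P$ and any $f$ in (1). Adding a constant to $f$ leaves the objective unchanged, so assume that $\mathbb E\max_t(\langle\phi(t),Y\rangle-f_t)=0$.

Sort the entries as $f_{(1)}\le\dots\le f_{(N)}$, and let $S_j$ contain the first $j$ tokens in this order. Restricting the maximum to $S_j$ gives $0\ge w(S_j)-f_{(j)}$. By the rearrangement inequality and Lemma 5,

$$\sum_tP(t)f_t\ge\sum_jq_jf_{(j)}\ge k\sum_jq_j\gamma_j-22\sqrt k.$$

Minimizing over $f$ proves (a).

**Part (b).** Put $c_j=\psi(\sigma_j,(\ln j)/k)$. Lemma 1(b) gives $c_j\le\gamma_j+(\mu_j-\sigma_j)_+$. By Lemma 6, we can fix a path for which

$$\sum_jq_jc_j\le\sum_jq_j\gamma_j+8/\sqrt k.\tag{9}$$

Set $P(t_j)=q_j$, and let $z_j$ be a point of the path that attains the score of $t_j$. Define

$$U=\max_j\big\{\langle\phi(t_j),Y\rangle-|\langle z_j,Y\rangle|-kc_j\big\},\qquad V=\max_u|\langle Z^u,Y\rangle|.$$

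Lemma 7 and comparison with an integral give

$$\Pr(U>r\sqrt k)\le e^{-r^2/2}\sum_{j\ge1}\frac{e^{-r\sqrt{2\ln j}}}j\le e^{-r^2/2}(1+r^{-2}).$$

The last expression integrates to $e^{-1/2}$ over $r\ge1$. Hence $\mathbb EU\le(1+e^{-1/2})\sqrt k\le2\sqrt k$.

With the coordinates ordered by $W_i$, each $\langle Z^u,Y\rangle$ is a prefix sum minus a suffix sum of $k$ independent fair signs. Doob's $L^2$ inequality bounds the expected largest absolute prefix sum by $2\sqrt k$, and likewise for suffix sums. Hence $\mathbb EV\le4\sqrt k$.

Finally, $\langle\phi(t_j),Y\rangle\le kc_j+U+V$ for all $j$. Every coupling of $T\sim P$ with $Y$ therefore satisfies

$$\mathbb E\langle\phi(T),Y\rangle\le k\sum_jq_jc_j+6\sqrt k.$$

Together with (9), this proves (b). $\square$

## E Remaining Proofs

*Proof of Corollary 1.* The sequence $\gamma_j$ is nondecreasing by (4). Applying Theorem 1(b) to the uniform profile on $M$ tokens gives $\beta_M\le\gamma_M+14/\sqrt k$.

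Conversely, if $q_1\le1/M$, then $\sum_jq_j\gamma_j\ge\frac1M\sum_{j\le M}\gamma_j$. By (4), $\gamma_M-\gamma_j\le2\sqrt{2\ln(M/j)/k}$ for $j\le M$. The average of $\ln(M/j)$ over these $j$ is at most 1, since $M!\ge(M/e)^M$. Jensen's inequality gives $\sum_jq_j\gamma_j\ge\gamma_M-3/\sqrt k$. Now apply Theorem 1(a). $\square$

*Proof of Corollary 2.* We have $\mu_M\to\mu(R\ln2)=1-2\delta$ and $(\ln M)/k\to0$. Lemma 1(a) gives $k\gamma_M^2/(2\ln M)\to4\delta(1-\delta)$. By Corollary 1, $\sqrt k\,|\beta_M-\gamma_M|\le25=o(\sqrt{\ln M})$. $\square$

*Proof of Proposition 2.* For labels $x_1,\dots,x_M$, let $\xi_t=\langle x_t,Y\rangle/\sqrt k$. By (1),

$$\sqrt k\,\beta=\Psi(\xi):=\inf_f\Big\{\sum_tq_tf_t+\mathbb E\max_t(\xi_t-f_t)\Big\}.$$

Kantorovich duality also gives $\Psi(sG)=sg(q)$ for $s\ge0$. The functional $\Psi$ is 1-Lipschitz in the Wasserstein-1 distance induced by $\ell_\infty$. Along any subsequence on which the covariance matrices converge, the central limit theorem and the bounded second moments imply that $\xi$ converges in this distance to a centered Gaussian vector.

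We use the Sudakov–Fernique inequality with equal means (Vitale, 2000). It states that if Gaussian vectors $\zeta,\zeta'$ have the same mean vector and $\mathbb E(\zeta_s-\zeta_t)^2\le\mathbb E(\zeta'_s-\zeta'_t)^2$ for all $s,t$, then $\mathbb E\max_t\zeta_t\le\mathbb E\max_t\zeta'_t$.

Here $\mathbb E(\xi_s-\xi_t)^2=2(1-\langle x_s,x_t\rangle/k)$. Apply the inequality to the Gaussian limits, shifted by each $f$. If all pairwise inner products are at most $(\rho+o(1))k$, we obtain $\liminf k\beta^2\ge(1-\rho)g(q)^2$. If they are all at least $\rho k$, we obtain $\limsup k\beta^2\le(1-\rho)g(q)^2$.

For the lower bound, the Gilbert–Varshamov construction gives $N$ labels with pairwise distances at least $(\delta-o(1))k$. Thus $\rho=1-2\delta$ is valid for every support.

For the upper bound, fix $0<u<1-2\delta$ and an integer $n>u^{-2}$. For any map, averaging over a uniform center gives a point $z$ such that at least $Ne^{-kJ(u)-o(k)}\to\infty$ tokens satisfy $\langle\phi(t),z\rangle\ge ku$. Any $n$ of these tokens have $\|\sum_t\phi(t)\|^2\ge n^2ku^2$, so some two of them have inner product at least $k(u^2-1/n)$. For large $k$, Ramsey's theorem then gives $M$ tokens for which every pair has this property. Place $q$ on them, take $\rho=u^2-1/n$, and let $n\to\infty$ and $u\uparrow1-2\delta$. $\square$
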